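\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{T}{Theorem}
\newtheorem{PP}{Proposition}
\newtheorem{C}{Corollary}
\newtheorem{LL}{Lemma}
\newcommand{\sce}{{\rm sce}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{\bf A Sharp Threshold for Testing Patterns of Net Effects in Long Dichotomous Treatment Sequences with a Normal Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $T$ dichotomous treatments, separated by dichotomous covariates, are followed by a normal outcome of unit variance. The treatments and covariates of $N$ units are held fixed, and no stratum is empty. A pattern of net effects permits precise estimation of sequential causal effects, provided that it is true. In this article, we determine how false a pattern can be without being detected. We measure a departure by the largest error that it forces on the causal effects of static and dynamic treatment sequences. As $T\to\infty$, the threshold is
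$$
\delta_T=\sqrt2\,(1-2^{-4/3})^{-3/4}\,\frac{2^T}{T^{1/4}N^{1/2}} .
$$
We show that (1) with equally frequent covariate values, no test detects departures of size $(1-\eta)\delta_T$, for any assignment proportions and any pattern with $e^{o(T)}$ parameters, and (2) with equally frequent treatments, an explicit test detects departures of size $(1+\eta)\delta_T$, for any covariate proportions and any pattern. When both are equally frequent, the saturated model estimates all the causal effects with error of order $2^TN^{-1/2}$. As a result, a pattern that must be checked on the data shortens simultaneous confidence intervals by a factor of order $T^{1/4}$ and no more.
\end{abstract}

\section{Introduction}
When treatments are given repeatedly, the covariates recorded between them may respond to past treatments and guide future ones. The $G$-formula (Robins 1986) identifies the causal effect of a treatment sequence in this situation, but it involves exponentially many parameters. Yin \& Wang (2014) reduced their number by imposing a pattern on the net effects of treatments, which is a form of structural nested mean model (Robins 1997). They wrote the pattern as a linear constraint on point effects of treatments and estimated it by maximum likelihood. In their Section 4.3, they remarked that the constraint makes a pattern testable, but that rejection is unlikely when the sequence is long. How much of the gain in precision can be supported by the data was left open.

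Wang \& Yin (2020a) expressed sequential causal effects directly by point effects. Wang \& Yin (2020b) constructed Wald tests for the parameters of an assumed pattern, and Rich et al.\ (2010) proposed residual diagnostics for structural nested models. We know of no earlier minimax threshold for the pattern itself as the sequence grows.

The closest mathematical results concern the detection of structured normal means. Arias-Castro et al.\ (2008) showed that a mean shift along an unknown path of a binary tree is reliably detectable only from the constant level $\sqrt{2\log2}$ onwards. Addario-Berry et al.\ (2010) gave bounds for general classes of supports. A dynamic treatment sequence occupies a subtree, which chooses at treatments and branches at covariates. On these subtrees, their guarantees for the averaging and scan tests need a shift of constant order. We find that the critical standardized effect is of order $T^{-1/4}$. We obtain its exact constant while leaving the signs and sizes of the effects unrestricted and optimizing over the assignment.

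In Section 2, we give the setting. In Section 3, we state the threshold and its consequences. In Section 4, we construct a test that attains it. In Section 5, we work through an example, and in Section 6, we discuss the scope of the results. The proofs are in Supplementary Material A.

\section{Background and Notation}

\subsection{Strata and point effects}
The variables are, in temporal order, $z_1,x_1,\ldots,x_{T-1},z_T,y$. The treatments $z_t$ and, except in Section 3.4, the covariates $x_t$ take the values $0$ and $1$. We adopt the framework of Yin \& Wang (2014, Sections 2.3 and 4.2). There are no unmeasured confounders. The treatments and covariates of the $N$ units are fixed, and their proportions serve as probabilities. The outcomes are independent and normal, with variance one and unrestricted means $\mu(\mathbf z_1^T,\mathbf x_1^{T-1})$. We assume that every value of $(\mathbf z_1^T,\mathbf x_1^{T-1})$ occurs.

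Let $H_t$ be the set of the $4^{t-1}$ strata $h=(\mathbf z_1^{t-1},\mathbf x_1^{t-1})$ at time $t$. The only stratum in $H_1$ is the whole sample, and $h\subset u$ means that $h$ is a substratum of $u$, possibly $u$ itself. Let $n(h)$ be the size of $h$ and $p(h)$ the proportion of its units with $z_t=1$, and put
$$
w(h)=\prod_{s=1}^{t-1}\pr(x_s\mid\mathbf z_1^s,\mathbf x_1^{s-1}).
$$
The \textbf{assignment is balanced} if all $p(h)=1/2$. The \textbf{covariates are balanced} if all the factors in $w(h)$ equal $1/2$.

Write $\mu(\cdot)$ for the mean outcome of a stratum. The point parameters are the point effects of treatments $\theta(h)=\mu(h,1)-\mu(h,0)$, the point effects of covariates $\gamma(h,z)=\mu(h,z,1)-\mu(h,z,0)$, and the grand mean $\mu$. Their estimates, obtained from stratum averages, are jointly sufficient. Each estimated point effect is a contrast that sums to zero on a stratum and is constant on its two parts. These contrasts are orthogonal, so all the estimates are independent; compare Theorem 1 of Yin \& Wang (2014). In particular, the variables
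$$
X(h)=\hat\theta(h)\,[n(h)p(h)\{1-p(h)\}]^{1/2}
$$
are independent and normal, with variance one and means
$$
\xi(h)=\theta(h)\,[n(h)p(h)\{1-p(h)\}]^{1/2}.
$$

\subsection{Sequential causal effects}
A treatment sequence, static or dynamic, is a rule $a$ that gives a treatment $a(h)$ to each stratum. Let $H_t(a)$ consist of the $2^{t-1}$ strata of $H_t$ whose past treatments agree with $a$. The weights $w(h)$ sum to one over $H_t(a)$.

Expand $\mu(\mathbf z_1^T,\mathbf x_1^{T-1})-\mu$ as a telescoping sum along the history. The increment at a treatment is $\{z_t-p(h)\}\theta(h)$. The increment at a covariate averages to zero in the $G$-formula. Hence
\begin{equation}\label{value}
E\{y(a)\}=\mu+\sum_{t=1}^T\sum_{h\in H_t(a)}w(h)\{a(h)-p(h)\}\theta(h),
\end{equation}
which is a form of the formula of Wang \& Yin (2020a). Thus the sequential causal effect $\sce(a,a')=E\{y(a)\}-E\{y(a')\}$ is linear in the vector $\theta$ of point effects. Define
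$$
\|\theta\|=\max_{a,a'}|\sce(a,a')| .
$$
This is a norm. Indeed, if it vanishes, then switching the treatment of one stratum in (\ref{value}) shows that $\theta=0$ on $H_T$, then on $H_{T-1}$, and so on.

\subsection{Patterns of net effects and their tests}
The net effect of a treatment on a stratum is its causal effect when all later treatments are set to control. Net effects and point effects are related by an invertible triangular linear map. A pattern with $K$ free net effects $\phi_1,\ldots,\phi_K$ is therefore a constraint
$$
\theta(h)=\sum_{k=1}^K\phi_k\,c^{(k)}(h)
$$
with known constants (Yin \& Wang 2014, Section 3.2). We allow a pattern to be any $K$-dimensional linear subspace $\Theta_0$ of point effects. The case $K=0$ is the null hypothesis that all sequential causal effects vanish.

Let $\dist(\theta,\Theta_0)=\min_{\theta'\in\Theta_0}\|\theta-\theta'\|$. This distance is at least $\delta$ exactly when every choice of $\phi_1,\ldots,\phi_K$ misstates some sequential causal effect by at least $\delta$. The minimax sum of the two error probabilities is
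$$
R(\delta)=\inf_\psi\Big\{\sup_{\theta\in\Theta_0}E(\psi)+\sup_{\dist(\theta,\Theta_0)\ge\delta}E(1-\psi)\Big\}.
$$
Here $\psi$ ranges over all tests, possibly randomized, and the suprema also run over $\gamma$ and $\mu$. A test that ignores the data has error sum one. All limits are taken as $T\to\infty$, and $N$, the proportions and $\Theta_0$ may depend on $T$.

\section{Smallest Detectable Departure from a Pattern}

\subsection{The threshold}
Let $\kappa=\sum_{j\ge0}2^{-4j/3}=(1-2^{-4/3})^{-1}$ and
$$
\delta_T=\sqrt2\,\kappa^{3/4}\,\frac{2^T}{T^{1/4}N^{1/2}}\approx 2.066\,\frac{2^T}{T^{1/4}N^{1/2}}.
$$

\begin{T}\label{main}
In the setting of Section 2, fix $0<\eta<1$.
\begin{enumerate}
\item[(i)] Suppose that the covariates are balanced and $\log(K+1)=o(T)$. Then $R\{(1-\eta)\delta_T\}\to1$, whatever the assignment proportions.
\item[(ii)] Suppose that the assignment is balanced. Then $R\{(1+\eta)\delta_T\}\to0$, whatever the covariate proportions and the pattern.
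\end{enumerate}
\end{T}

Part (i) covers every Markov assignment. It also covers patterns in which a net effect depends on the time and on the latest $o(T)$ treatments and covariates. Among the patterns of part (i), the threshold does not depend on which one is tested. Together, the two parts show that balanced assignment is asymptotically optimal for balanced covariates, and that balanced covariates are least favorable for balanced assignment.

The factor $T^{1/4}$ comes from a branching process. Draw two treatment sequences independently and uniformly. A stratum reached by both has two such substrata at the next time if they give it the same treatment, and none otherwise. The shared strata therefore form a critical Galton--Watson tree. Correspondingly, the variance of a likelihood ratio averaged over sequences changes from $v$ to $v+v^2/2$ with each additional treatment, and becomes large after about $2/v$ treatments. Standardized effects $\pm b$ give $v\approx b^4/2$, so the transition occurs when $b^4$ is of order $1/T$. The constant $\kappa$ results from spreading the departure over the last few treatment times.

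\subsection{Testing versus estimation}
The following two elementary results supply benchmarks for $\delta_T$.

\begin{PP}\label{est}
If the assignment and the covariates are balanced, then, with no pattern imposed,
$$
\sqrt{2/\pi}\;\frac{2^T}{N^{1/2}}\le\inf_{\tilde\theta}\sup_\theta E\|\tilde\theta-\theta\|\le2\sqrt{2\log2}\;\frac{2^T}{N^{1/2}} .
$$
The saturated estimate $\hat\theta$ satisfies the upper bound.
\end{PP}

\begin{PP}\label{perm}
Suppose that the assignment and the covariates are balanced, $K=0$ and $\delta=o(2^TN^{-1/2})$. Every test based on $X$ that is invariant under permutations of $\{X(h):h\in H_T\}$ has error sum at least $1-o(1)$ against $\|\theta\|\ge\delta$.
\end{PP}

Proposition \ref{perm} applies to the likelihood ratio test against the saturated model, which here coincides with the Wald test. It also applies to the maximum test and to higher criticism (Donoho \& Jin 2004). These tests miss the threshold by a factor of order at least $T^{1/4}$.

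\subsection{Simultaneous confidence intervals}
Fix $0<\alpha<1/2$. Consider a family of intervals, one for each $\sce(a,a')$, and let $W$ be their greatest length. Call the family honest if its simultaneous coverage is at least $1-\alpha$ at all values of the point parameters, whether or not the pattern holds. By Proposition \ref{est} and Markov's inequality, the saturated model gives an honest family with $W$ of order $2^TN^{-1/2}$.

\begin{C}\label{band}
Suppose that the assignment and the covariates are balanced and $\log(K+1)=o(T)$. Fix $0<\eta<1$.
\begin{enumerate}
\item[(i)] At every parameter value, including those obeying the pattern, every honest family has $W\ge(1-\eta)\delta_T$ with probability at least $1-2\alpha-o(1)$.
\item[(ii)] For large $T$ there is an honest family such that, when the pattern holds, $W\le2(1+\eta)\delta_T$ with probability tending to one.
\end{enumerate}
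\end{C}

\subsection{Covariates with more than two values}
If each covariate has $d\ge3$ values, the branching process of Section 3.1 is supercritical. Chi-squared tests then attain the optimal order.

\begin{T}\label{many}
Let each covariate take $d\ge3$ values, equally frequent within every stratum, where $d$ is fixed. Let the assignment be balanced and $K=0$. Then $R(\delta)\to1$ if $\delta N^{1/2}(8d)^{-T/4}\to0$, and $R(\delta)\to0$ if $\delta N^{1/2}(8d)^{-T/4}\to\infty$.
\end{T}

Putting $d=2$ in this rate would give $2^TN^{-1/2}$. The factor $T^{-1/4}$ is thus special to the dichotomous case.

\section{A Test Attaining the Threshold}
The test depends on $\eta$ and on a large constant $M$. Let $E_0$ denote expectation when $X$ is standard normal.

In the first step, we remove the pattern. Let $\Pi$ be the orthogonal projection onto the vectors $\xi$ that correspond to $\Theta_0$. Replace $X$ by $X-\Pi X+\Pi Z'$, where $Z'$ is an independent standard normal vector. The new $X$ has identity covariance and mean $\xi-\Pi\xi$.

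In the second step, we summarize the late treatments. Put $\ell=\lceil\sqrt T\rceil$, $t_1=T-2\ell$, $m_j=2^{2\ell-j}$ and $\omega_j=\kappa^{-1/2}2^{-2j/3}$. A stratum $u\in H_{t_1}$ has $m_j^2$ substrata in $H_{T-j}$. With $\beta=\{2(1+\eta)/T\}^{1/2}$, define
$$
S(u)=\sum_{j=0}^{\ell}\frac{\omega_j}{\sqrt2\,m_j}\sum_{h\in H_{T-j},\,h\subset u}\{X(h)^2-1\},
\qquad
L(u)=\frac{e^{\beta S(u)}}{E_0\,e^{\beta S(u)}} .
$$

In the third step, we go backwards in time, multiplying over covariates and averaging over treatments:
\begin{equation}\label{rec}
L(h)=\tfrac12\{L(h,0,0)L(h,0,1)+L(h,1,0)L(h,1,1)\}.
\end{equation}
Under the pattern, the variables $L(h)$, $h\in H_{t_1-i}$, are independent with mean one and a common variance $v_i$, where
\begin{equation}\label{vrec}
v_{i+1}=v_i+v_i^2/2 .
\end{equation}
Let $k$ be the first index with $v_k\ge M$ and put $\tau=t_1-k$. The proof shows that $\tau\to\infty$.

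In the last step, we reject the pattern if
\begin{equation}\label{rej1}
\Lambda=2^{1-\tau}\sum_{h\in H_\tau}\{L(h)-1\}>v_k/2,
\end{equation}
or if, for some $t$,
\begin{equation}\label{rej2}
\sum_{h\in H_t}\{X(h)^2-1\}>T\,2^{t-1}.
\end{equation}
Under the conditions of Theorem \ref{main}(ii), each error probability is at most $4/M+o(1)$. After the projection, the computation is linear in the number of strata.

\section{Illustration}
Take the analytical example of Yin \& Wang (2014, Section 5.1), where all treatments have one net effect $\phi$, and let the assignment and covariates be balanced. The pattern reads $\theta(h)=\phi$ for all $h$. The maximum-likelihood estimate of $\phi$ has variance $4/(NT)$. Every sequential causal effect is $\phi$ times a known number in $[-T,T]$, so its standard error is at most $2(T/N)^{1/2}$.

By Theorem \ref{main}(i), the data cannot exclude an error of almost $\delta_T$ in some of these effects. This is about $1.03\times2^TT^{-3/4}$ times the largest standard error. If each stratum $(\mathbf z_1^T,\mathbf x_1^{T-1})$ contains $n$ units, then $\delta_T\approx2.92\,n^{-1/2}T^{-1/4}$. With $n$ fixed, the test of Section 4 therefore detects any fixed departure as the sequence grows. Yet by Proposition \ref{est}, the causal effects cannot all be estimated consistently in the norm $\|\cdot\|$ without a pattern.

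\section{Concluding Remarks}
In this article, we have found the exact asymptotic limit to checking a pattern of net effects in the dichotomous normal model. In a balanced design, trusting the pattern can shorten simultaneous intervals exponentially. Only a factor of order $T^{1/4}$ can be justified by the data, and the remainder rests on subject knowledge.

Several tools are borrowed. The second-moment method is standard (Ingster \& Suslina 2003), and its expression through the overlap of two random supports is used by Arias-Castro et al.\ (2008). Taking reciprocals in (\ref{vrec}) is the classical device for critical branching processes (Athreya \& Ney 1972). Averaging an alternative over a symmetry group follows Mudholkar (1966), and the passage from tests to honest intervals is in the spirit of Low (1997).

The results are asymptotic. They assume a normal outcome of known variance and fixed, non-empty strata, so they do not cover sparse samples or allocation that adapts to the outcomes of other units. For unbalanced covariates, $\delta_T$ is only an upper bound on the threshold. Finally, the norm involves all dynamic sequences, as is appropriate when a sequence will be selected after seeing the data. Under balanced assignment, a single effect specified in advance can be estimated without any pattern, with standard error at most $2^{1+T/2}N^{-1/2}$.

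\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Addario-Berry, L., Broutin, N., Devroye, L. \& Lugosi, G. (2010). On combinatorial testing problems. \emph{Ann. Statist.} 38, 3063--3092.
\item Arias-Castro, E., Cand\`es, E. J., Helgason, H. \& Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.
\item Athreya, K. B. \& Ney, P. E. (1972). \emph{Branching Processes}. Springer.
\item Donoho, D. \& Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\item Ingster, Yu. I. \& Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Mudholkar, G. S. (1966). The integral of an invariant unimodal function over an invariant convex set: an inequality and applications. \emph{Proc. Amer. Math. Soc.} 17, 1327--1333.
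\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Rich, B., Moodie, E. E. M., Stephens, D. A. \& Platt, R. W. (2010). Model checking with residuals for g-estimation of optimal dynamic treatment regimes. \emph{Int. J. Biostat.} 6(2).
\item Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.
\item Robins, J. M. (1997). Causal inference from complex longitudinal data. In \emph{Latent Variable Modeling and Applications to Causality}, 69--117. Springer.
\item Wang, X. \& Yin, L. (2020a). New $G$-formula for the sequential causal effect and blip effect of treatment in sequential causal inference. \emph{Ann. Statist.} 48, 138--160.
\item Wang, X. \& Yin, L. (2020b). Hypothesis testing of blip effects in sequential causal inference. arXiv:2002.00158.
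\item Yin, L. \& Wang, X. (2014). Parametric sequential causal inference in point parametrization. arXiv:1411.1194.
\end{description}

\pagebreak
\section*{Supplementary Material A: Proofs}

\subsection*{Proof of Theorem \ref{main}(i) in Section 3.1}
Set $\gamma=0$ and $\mu=0$, so that $X$ is sufficient. A prior on $\theta$ gives a mixture distribution for $X$. By the \emph{divergence} of the prior we mean the variance, under $\theta=0$, of the likelihood ratio of this mixture. The divergence is convex in the prior and is unchanged by $\theta\mapsto-\theta$. One plus the divergence is multiplicative over independent priors on disjoint sets of strata. The total variation distance between the mixture and the null distribution is at most half the square root of the divergence.

It therefore suffices to construct a prior whose divergence tends to zero and under which $\dist(\theta,\Theta_0)\ge(1-\eta)\delta_T$ with probability tending to one. Only the null point $\theta=0$ is used.

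Put $\kappa_J=\sum_{j<J}2^{-4j/3}$. Fix $\epsilon\in(0,1/2)$ and an integer $J$ such that
$$
(1-3\epsilon/2)(1+\epsilon)^{-1}(\kappa_J/\kappa)^{3/4}\ge1-\eta .
$$
For $0\le j<J$, let
$$
b_j=\frac{2^{-j/3}}{1+\epsilon}\Big(\frac{4}{\kappa_JT}\Big)^{1/4},\qquad
g_j=\frac{2^{T-1-j}b_j}{N^{1/2}},\qquad G=\sum_{j<J}g_j .
$$
Then
\begin{equation}\label{const}
\sum_{j<J}b_j^4=\frac{4}{(1+\epsilon)^4T},\qquad(2-3\epsilon)G\ge(1-\eta)\delta_T .
\end{equation}
Put $A=(1+\epsilon)^3T/2$ and $t_*=T-J+1$. The \emph{load} of $h\in H_t$ is $\nu(h)=4^{t-1}n(h)/N$. Write $p_1=p(h)$ and $p_0=1-p(h)$. Since the covariates are balanced, $w(h)=2^{1-t}$ and $\nu(h,z,x)=2p_z\nu(h)$.

\medskip\noindent\textbf{Step 1. The last $J$ treatments.}
For $h\in H_{T-j}$ with $j<J$, define a prior $\pi_h$ on the substrata of $h$ recursively. Let $q_1=\{3-2p(h)\}/4\in[1/4,3/4]$ and $q_0=1-q_1$. Draw $a(h)=z$ with probability $q_z$, and put
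$$
\theta(h)=g_j/q_1\ \text{ if }z=1,\qquad\theta(h)=-g_j/q_0\ \text{ if }z=0 .
$$
If $j>0$, continue independently with $\pi_{(h,z,0)}$ and $\pi_{(h,z,1)}$, and put $\theta=0$ throughout the other treatment arm.

We have $|\theta(h)|\le4g_j$, and $\{a(h)-p(h)\}\theta(h)$ lies in $[0,4g_j]$ with mean $g_j$. Hence, for $u\in H_{t_*}$, the \emph{gain}
$$
\Gamma(u)=\sum_h\frac{w(h)}{w(u)}\{a(h)-p(h)\}\theta(h),
$$
summed over the strata reached under $\pi_u$, lies in $[0,4G]$ and has mean $G$.

Let $\xi_z$ be the value of $\xi(h)$ when $a(h)=z$. Since $q_0q_1\ge p_0p_1$ and $n(h)g_j^2=\nu(h)b_j^2$,
\begin{equation}\label{mom}
\sum_zq_z\xi_z=0,\qquad\sum_zq_z\xi_z^2\le\nu(h)b_j^2,\qquad\xi_z^2\le4\nu(h)b_j^2 .
\end{equation}
With $c=2p(h)-1$, direct expansion gives
\begin{equation}\label{pq}
8\sum_zq_z^2p_z^2=1-3c^2/4+c^4/4\le1 .
\end{equation}
Let $v(h)$ be the divergence of $\pi_h$. Put $s_z=\{1+v(h,z,0)\}\{1+v(h,z,1)\}-1$, with $s_z=0$ if $j=0$. The likelihood ratio of $\pi_h$ is the sum over $z$ of $q_z\exp\{\xi_zX(h)-\xi_z^2/2\}$ times the likelihood ratios of $\pi_{(h,z,0)}$ and $\pi_{(h,z,1)}$. Its second moment is
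$$
1+v(h)=\sum_{z,z'}q_zq_{z'}e^{\xi_z\xi_{z'}}+\sum_zq_z^2e^{\xi_z^2}s_z .
$$

Suppose that $u\in H_{t_*}$ has $\nu(u)\le T^{1/8}$. Its substrata have loads at most $2^JT^{1/8}$, so all their $\xi_z^2$ are $O(T^{-3/8})$. We claim that, uniformly over $h\subset u$ in $H_{T-j}$,
\begin{equation}\label{late}
v(h)\le\{1+o(1)\}\,\frac{\nu(h)^2}{2}\sum_{i\le j}b_i^4=O(T^{-3/4}).
\end{equation}
By (\ref{mom}) and $e^x\le1+x+x^2e^{|x|}/2$, the first sum in the second moment is at most $1+\{1+o(1)\}\nu(h)^2b_j^4/2$. By induction on $j$,
$$
s_z\le\{1+o(1)\}\,8p_z^2\,\frac{\nu(h)^2}2\sum_{i<j}b_i^4 .
$$
Now (\ref{pq}) proves (\ref{late}), since $J$ is fixed. By (\ref{const}), $v(u)\le\nu(u)^2/A$ for large $T$. Consequently, for \emph{every} $u\in H_{t_*}$,
\begin{equation}\label{base}
1/v(u)\ge A/\nu(u)^2-AT^{-1/4},
\end{equation}
because the right side is negative when $\nu(u)>T^{1/8}$.

\medskip\noindent\textbf{Step 2. Earlier treatments.}
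All our priors have positive divergence, since they increase $E\sum_hX(h)^2$.

\begin{LL}\label{step}
Let $A'\ge0$. Suppose that each stratum $(h,z,x)$ carries a prior with divergence $v>0$ satisfying $1/v\ge A'/\nu(h,z,x)^2-B'$. Draw $a(h)=z$ with probability $q_z$, use the priors of $(h,z,0)$ and $(h,z,1)$ independently, and put $\theta=0$ elsewhere in $h$. For suitable $q_0,q_1$, the resulting divergence $v$ satisfies $1/v\ge A'/\nu(h)^2-B'-1/2$.
\end{LL}

To prove the lemma, put $r_z=A'/\{2p_z\nu(h)\}^2-B'$, and let $s_z$ be the divergence of the product prior in arm $z$. If $r_z>0$, then $s_z\le2/r_z+1/r_z^2$, so
$$
1/s_z\ge r_z^2/(2r_z+1)\ge r_z/2-1/4 .
$$
The bound $1/s_z\ge r_z/2-1/4$ is trivial if $r_z\le0$. The new divergence is $v=q_0^2s_0+q_1^2s_1$. Taking $q_z$ proportional to $1/s_z$ gives
$$
1/v=1/s_0+1/s_1\ge(r_0+r_1)/2-1/2 .
$$
By convexity, $\{(2p_0)^{-2}+(2p_1)^{-2}\}/2\ge1$, and the lemma follows.

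Starting from (\ref{base}), the lemma defines $\pi_h$ for every $h\in H_t$ with $t\le t_*$, and
\begin{equation}\label{mid}
1/v(h)\ge A/\nu(h)^2-AT^{-1/4}-T/2 .
\end{equation}

\medskip\noindent\textbf{Step 3. Opposite effects in the two arms.}
To keep $\theta$ away from the whole pattern, we place opposite effects in the two arms of many strata. These strata are chosen so that neither arm has a large load. Let $t_0=\lceil\log_2(K+1)+\sqrt T\rceil=o(T)$ and fix $h\in H_{t_0}$.

Visit substrata of $h$, beginning with $h$. Call a visited stratum $u$ a \emph{fork}, and stop there, if all four strata $(u,z,x)$ have load at most $(1+\epsilon)\nu(h)$. Otherwise, let $a(u)$ be the less frequent treatment in $u$, and visit $(u,a(u),0)$ and $(u,a(u),1)$. Visited strata have load at most $\nu(h)$, so after a non-fork $u$ the new load is less than
$$
2\nu(u)-(1+\epsilon)\nu(h)\le\nu(u)-\epsilon\nu(h).
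$$
Thus every branch reaches a fork within $1/\epsilon$ steps, and there are at most $2^{1/\epsilon}$ forks. For large $T$, they all precede time $t_*$.

At each fork $u$, draw an independent fair sign $\sigma_u$. Draw independently from the four priors $\pi_{(u,z,x)}$. Multiply the resulting point effects by $\sigma_u$ if $z=1$ and by $-\sigma_u$ if $z=0$. Put $\theta=0$ elsewhere in $h$, and let $v'(h)$ be the divergence of this prior.

For fixed signs, the prior is a product of at most $Q=\lceil2^{2+1/\epsilon}\rceil$ factors. By (\ref{mid}), each has reciprocal divergence at least
$$
r=\frac{(1+\epsilon)T}{2\nu(h)^2}-AT^{-1/4}-\frac T2 .
$$
If $r>Q$, then $(1+1/r)^Q-1\le Q/(r-Q)$. Averaging over signs cannot increase the divergence, so
$$
1/v'(h)\ge r/Q-1 .
$$
This also holds trivially if $r\le Q$.

Apply Lemma \ref{step} to these priors, from time $t_0-1$ back to time $1$. The result is our final prior. Since the whole sample has load one, its divergence $v$ satisfies
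$$
\frac1v\ge\frac{\epsilon T/2-AT^{-1/4}}{Q}-1-\frac{t_0}2\longrightarrow\infty .
$$

\medskip\noindent\textbf{Step 4. Distance from the pattern.}
Let $F$ be the set of forks reached under the final prior. Then $\sum_{u\in F}w(u)=1$ and $w(u)\le2^{1-t_0}$. The treatments $a(\cdot)$ chosen in the construction specify a treatment sequence once a treatment is selected at each fork.

For any vector $\theta'$ of point effects, let $w(u)D_u(\theta')$ be the change in (\ref{value}) when the treatment at fork $u$ is switched from $0$ to $1$. This change is linear in $\theta'$ and does not depend on the treatments at the other forks. Comparing the best and the worst choices at the forks gives
\begin{equation}\label{l1}
\|\theta'\|\ge\sum_{u\in F}w(u)|D_u(\theta')| .
\end{equation}

For $\theta$ drawn from the prior, $D_u(\theta)=\sigma_u\bar\Gamma_u$. Here $\bar\Gamma_u\in[0,8G]$ is the sum of the average gains in the two arms, and it does not involve the signs. Given the treatments chosen before time $t_*$, the sum $\sum_uw(u)\bar\Gamma_u$ is twice the average of $2^{t_*}$ independent gains, each in $[0,4G]$ with mean $G$. By Chebyshev's inequality, it is at least $(2-\epsilon)G$ with probability tending to one.

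Fix $\theta'\in\Theta_0$, and let $\tilde D_u$ be $D_u(\theta')$ truncated to $[-\bar\Gamma_u,\bar\Gamma_u]$. Then
$$
|\sigma_u\bar\Gamma_u-D_u(\theta')|\ge|\sigma_u\bar\Gamma_u-\tilde D_u|=\bar\Gamma_u-\sigma_u\tilde D_u ,
$$
so (\ref{l1}) yields
$$
\|\theta-\theta'\|\ge\sum_{u\in F}w(u)\bar\Gamma_u-\sum_{u\in F}w(u)\sigma_u\tilde D_u .
$$
Condition on everything but the signs. Since $\sum_uw(u)^2\tilde D_u^2\le64G^22^{1-t_0}$, Hoeffding's inequality shows that the last sum exceeds $\epsilon G$ with probability at most $\exp(-\epsilon^22^{t_0}/256)$.

By volume comparison, the ball of radius $10G$ in $(\Theta_0,\|\cdot\|)$ has a non-random $\epsilon G$-net with at most $(1+20/\epsilon)^K$ points. Because $2^{t_0}\ge(K+1)2^{\sqrt T}$, the union bound over this net tends to zero. With probability tending to one, $\theta$ is therefore at distance at least $(2-3\epsilon)G$ from the ball. By (\ref{value}), $\|\theta\|\le8G$, so the points of $\Theta_0$ outside the ball are at distance at least $2G$. Together with (\ref{const}), this proves part (i).

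\subsection*{Proof of Theorem \ref{main}(ii) in Section 3.1}
We analyze the test of Section 4 for fixed $M\ge1$. After its first step, the mean of $X$ corresponds to a vector $\theta^*$ with $\theta-\theta^*\in\Theta_0$. Under the pattern $\theta^*=0$, and always $\|\theta^*\|\ge\dist(\theta,\Theta_0)$. We drop the star and test $\theta=0$ against $\|\theta\|\ge(1+\eta)\delta_T$. All bounds below are uniform over these alternatives.

\medskip\noindent\textbf{Step 1. The null distribution.}
Let $f(s)=-s-\frac12\log(1-2s)=s^2+O(|s|^3)$. Since $\sum_{j\ge0}\omega_j^2=1$ and $m_j\ge2^\ell$,
$$
\log E_0\,e^{\lambda S(u)}=\sum_{j=0}^\ell m_j^2f\Big(\frac{\lambda\omega_j}{\sqrt2\,m_j}\Big)=\{1+o(1)\}\frac{\lambda^2}2
$$
uniformly for $|\lambda|\le1$. Hence $\log(1+v_0)\sim\beta^2$ and $v_0\sim2(1+\eta)/T$.

By (\ref{vrec}), $1/v_{i+1}=1/v_i-1/(2+v_i)$. So $v_i$ exceeds $\eta$ within $(2+\eta)/v_0+1$ steps. From then on, each step multiplies it by at least $1+\eta/2$. Therefore
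$$
k\le\Big\{\frac{2+\eta}{2+2\eta}+o(1)\Big\}T,\qquad\tau\to\infty .
$$
Under $\theta=0$, $\Lambda$ has mean zero and variance $v_k$. By Chebyshev's inequality, (\ref{rej1}) has probability at most $4/M$, and the union of the events (\ref{rej2}) has probability at most $2/T$.

\medskip\noindent\textbf{Step 2. Size of the effects along one sequence.}
Under balanced assignment, $n(h)=N2^{1-t}w(h)$ for $h\in H_t$. The term of $h$ in (\ref{value}) is therefore $\pm\xi(h)\{2^{t-1}w(h)/N\}^{1/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|E\{y(a)\}-\mu|\le\sum_{t=1}^T\Big\{\frac{2^{t-1}}N\sum_{h\in H_t(a)}\xi(h)^2\Big\}^{1/2}.
\end{equation}
Choose $a$ for which the left side is at least $\|\theta\|/2$. Let $\rho_j^2$ be the average of $\xi(h)^2$ over $H_{T-j}(a)$. Then
$$
\sum_{j=0}^{T-1}2^{-j}\rho_j\ge(1+\eta)\sqrt2\,\kappa^{3/4}T^{-1/4}.
$$

Suppose that $\rho_j^2\ge2T$ for some $j$, and let $t=T-j$. The statistic in (\ref{rej2}) has mean $\lambda\ge2T2^{t-1}$ and variance $2\cdot4^{t-1}+4\lambda$. The test then accepts with probability at most $2/T^2+8/T$.

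We may thus assume that all $\rho_j^2<2T$. The terms with $j>\ell$ then contribute $o(T^{-1/4})$. Since
$$
\Big(\sum_{j\le\ell}2^{-j}\rho_j\Big)^2\le\kappa\sum_{j\le\ell}2^{-2j/3}\rho_j^2=\kappa^{3/2}\sum_{j\le\ell}\omega_j\rho_j^2,
$$
we obtain
\begin{equation}\label{energy}
\frac1{\sqrt2}\sum_{j\le\ell}\omega_j\rho_j^2\ge\{(1+\eta)^2-o(1)\}(2/T)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3. Reduction to a location model.}
The statistic $\Lambda$ is nondecreasing in each $X(h)^2$, and $X(h)^2$ is stochastically smallest when $\xi(h)=0$. In bounding the probability that $\Lambda\le v_k/2$, we may therefore put $\xi(h)=0$ outside $\bigcup_tH_t(a)$.

Write $X=\xi+Z$, and let $S_0(u)$ be $S(u)$ computed from $Z$. For $u\in H_{t_1}(a)$ and $j\le\ell$, let a subscript $uj$ denote restriction to the substrata of $u$ in $H_{T-j}$. With $|\cdot|$ the Euclidean norm, there is a standard normal variable $\zeta_{uj}$ such that
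$$
|X_{uj}|^2=|Z_{uj}|^2+2|\xi_{uj}|\zeta_{uj}+|\xi_{uj}|^2\ge|Z_{uj}|^2+(1-T^{-1})|\xi_{uj}|^2-T\zeta_{uj}^2 .
$$
There are at most $2^T$ such pairs $(u,j)$. Hence all $\zeta_{uj}^2\le2T$, except on an event of probability at most $2(2/e)^T$. Off this event, $S(u)\ge S_0(u)+\Delta(u)$ for all $u\in H_{t_1}$, where $\Delta(u)=0$ outside $H_{t_1}(a)$ and
$$
\Delta(u)=\sum_{j\le\ell}\frac{\omega_j}{\sqrt2\,m_j}\{(1-T^{-1})|\xi_{uj}|^2-2T^2\},\qquad u\in H_{t_1}(a).
$$
The average of $|\xi_{uj}|^2/m_j$ over $H_{t_1}(a)$ is $\rho_j^2$, and $T^22^{-\ell}=o(T^{-1/2})$. By (\ref{energy}), the average $\bar\Delta$ of $\Delta(u)$ over $H_{t_1}(a)$ satisfies, for large $T$,
\begin{equation}\label{shift}
\bar\Delta\ge\Delta_0:=\beta^{-1}\log(1+v_0)\sim(1+\eta)^{1/2}(2/T)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4. Equal shifts are least favorable.}
Regard $\Lambda$ as a function of the vector $S$, and let $P(\Delta)$ be the probability that $\Lambda(S_0+\Delta)\le v_k/2$. By (\ref{rec}), $\Lambda$ is a constant plus a positive combination of exponentials of linear forms in $S$. So it is convex.

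We use the theorem of Pr\'ekopa (1973) that integrating out variables of a log-concave function leaves a log-concave function. The $S_0(u)$ are independent and identically distributed. Each is a shifted sum of independent scaled chi-squared variables with at least two degrees of freedom, and so has a log-concave density. Since $\{\Lambda\le v_k/2\}$ is convex, $P$ is log-concave in $\Delta$.

Both $\Lambda$ and the law of $S_0$ are unchanged if the two subtrees below a treatment, or below a covariate, are exchanged at any point before $H_{t_1}$. By exchanges at treatments, we may assume that $a$ always gives treatment $1$. Exchanges at covariates then generate a group that preserves $H_{t_1}(a)$ and is transitive on it.

The average of the orbit of $\Delta$ under this group is $\bar\Delta I$, where $I$ is the indicator of $H_{t_1}(a)$. Log-concavity, monotonicity and (\ref{shift}) give
$$
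P(\Delta)\le P(\bar\Delta I)\le P(\Delta_0I).
$$

\medskip\noindent\textbf{Step 5. Power under equal shifts.}
Let $S=S_0+\Delta_0I$ and $V_i=1+v_i$. For $h\in H_{t_1-i}(a)$, let $A_i$ and $B_i$ be the first and second moments of $L(h)$. The other strata at that time have their null distributions. Since $e^{\beta\Delta_0}=V_0$, we have $A_0=V_0$ and $B_0=V_0^3$. By (\ref{rec}),
$$
A_{i+1}=\frac{A_i^2+1}2,\qquad V_{i+1}=\frac{V_i^2+1}2,\qquad B_{i+1}=\frac{B_i^2+2A_i^2+V_i^2}4 .
$$
Thus $A_i=V_i$ for all $i$.

We next show that $B_k$ is bounded. For $1\le s\le25/16$,
$$
\Big(\frac{s+1}2\Big)^4-\frac{s^4+3s}4=\frac{(s-1)(-3s^3+s^2+7s-1)}{16}\ge0,
$$
because the cubic is concave on this interval and positive at both ends. Taking $s=V_i^2$ shows by induction that $B_i\le V_i^4$, up to and including the first index with $V_i>5/4$. At that index $V_i<2$. Each later step multiplies $v_i$ by at least $9/8$, so the number of remaining steps to $k$ is bounded in terms of $M$. Hence so is $B_k$.

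There are $2^{\tau-1}$ strata in $H_\tau(a)$ and $4^{\tau-1}$ in $H_\tau$. Therefore
$$
E(\Lambda)=v_k,\qquad{\rm var}(\Lambda)\le v_k+2^{1-\tau}B_k=v_k+o(1).
$$
Chebyshev's inequality gives $P(\Delta_0I)\le4/M+o(1)$. The error sum is thus at most $8/M+o(1)$. Letting $M\to\infty$ sufficiently slowly proves part (ii).

\subsection*{Proof of Proposition \ref{est} in Section 3.2}
When $\hat\theta$ is inserted in (\ref{value}), the error in $E\{y(a)\}-\mu$ is centered normal with variance $\sum_t2^{t-1}/N\le2^T/N$. There are fewer than $2^{2^T}$ distinct errors as $a$ varies. The expected maximum of $m$ centered normal variables with variances at most $\sigma^2$ is at most $\sigma(2\log m)^{1/2}$. Since $\|\hat\theta-\theta\|$ is the largest error minus the smallest, the upper bound follows.

For the lower bound, fix $a$ and vary only the last treatment. This gives
$$
\|\tilde\theta-\theta\|\ge\sum_{h\in H_T(a)}w(h)|\tilde\theta(h)-\theta(h)| .
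$$
Each $\hat\theta(h)$ in this sum has standard deviation $2^TN^{-1/2}$. Give these $\theta(h)$ independent normal priors with variance tending to infinity. The Bayes risk of the sum tends to $(2/\pi)^{1/2}2^TN^{-1/2}$.

\subsection*{Proof of Proposition \ref{perm} in Section 3.2}
Fix $a$. Put $\theta(h)=\pm\delta$ on $H_T(a)$, with independent fair signs, and $\theta=0$ elsewhere. Then $\|\theta\|\ge\delta$, and $\xi(h)=\pm b$ on $H_T(a)$ with $b=\delta N^{1/2}2^{-T}\to0$.

Let $m=2^{T-1}$. The average power of an invariant test is unchanged if $H_T(a)$ is replaced by a uniformly random set of $m$ among the $m^2$ strata of $H_T$. Let $O$ be the size of the intersection of two independent such sets, and put $c=\cosh(b^2)-1$. One plus the divergence is
$$
E(1+c)^O=\sum_ic^iE\binom Oi\le\sum_ic^i\binom mi m^{-i}\le e^c\longrightarrow1 .
$$

\subsection*{Proof of Corollary \ref{band} in Section 3.3}
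For (i), translate the outcomes so that all point parameters at the given value are zero. Consider the test that rejects if some interval omits zero or if $W\ge(1-\eta)\delta_T$. If $\|\theta\|\ge(1-\eta)\delta_T$, simultaneous coverage forces rejection, so the type II error is at most $\alpha$. The type I error is at most $\alpha+\pr\{W\ge(1-\eta)\delta_T\}$. By the proof of Theorem \ref{main}(i) with $K=0$, the two errors sum to at least $1-o(1)$.

For (ii), use the test of Section 4 with $\eta/2$ in place of $\eta$ and with $M\to\infty$ slowly. If it rejects, report the whole real line. Otherwise, report intervals of half-length $(1+\eta)\delta_T$ around the maximum-likelihood estimates under the pattern, which correspond to $\Pi X$.

The estimation error is $-\theta^*$ plus the point effects corresponding to $\Pi(X-\xi)$. By (\ref{cs}) and the Cauchy--Schwarz inequality, the latter have norm at most
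$$
2(2^T/N)^{1/2}|\Pi(X-\xi)|=O_p\{(K2^T/N)^{1/2}\}=o_p(\delta_T).
$$
If $\|\theta^*\|<(1+\eta/2)\delta_T$, the short intervals cover with probability tending to one. Otherwise, the test rejects with probability tending to one. So the coverage tends to one uniformly. Under the pattern, the short intervals are reported with probability tending to one.

\subsection*{Proof of Theorem \ref{many} in Section 3.4}
Now $H_t$ has $D_t=(2d)^{t-1}$ strata. The independence in Section 2.1 between $X$ and the other estimates, the distribution of $X$, and formulas (\ref{value}) and (\ref{cs}) all remain valid.

For the lower bound, draw $a$ uniformly. Put $\theta(h)=\pm\delta$ on $H_T(a)$, with independent fair signs, and $\theta=0$ elsewhere. Then $\|\theta\|\ge\delta$, and $\xi(h)=\pm b$ on $H_T(a)$ with $b=\delta(N/D_T)^{1/2}/2$. By assumption, $b^4=o\{(2/d)^T\}$. The divergence $v_i$ of the corresponding prior started at a stratum of $H_{T-i}$ satisfies
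$$
v_0=\cosh(b^2)-1,\qquad v_{i+1}=\tfrac12\{(1+v_i)^d-1\}\le(d/2)\,v_i\,e^{dv_i}.
$$
Since $d>2$, we have $\sum_{i<T}v_0(d/2)^i\to0$. For large $T$, induction then gives $v_i\le2v_0(d/2)^i$ for all $i<T$. Hence $v_{T-1}\to0$ and $R(\delta)\to1$.

For the upper bound, reject if $\sum_{h\in H_t}\{X(h)^2-1\}>M(T-t+1)D_t^{1/2}$ for some $t$. By Chebyshev's inequality, the type I error is at most $4/M^2$. Let $\lambda_t=\sum_{h\in H_t}\xi(h)^2$. If $\lambda_t\ge2M(T-t+1)D_t^{1/2}$ for some $t$, the type II error is at most $2/M^2+8/M$. Otherwise, (\ref{cs}) gives
$$
\|\theta\|\le2\Big(\frac{2M}N\Big)^{1/2}\sum_{t=1}^T(T-t+1)^{1/2}(8d)^{(t-1)/4}=O\{(8d)^{T/4}N^{-1/2}\},
$$
which is less than $\delta$ for large $T$. Since $M$ is arbitrary, $R(\delta)\to0$.

\end{document}
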